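# Online booking for robust capacity plans with steerable and unsteerable demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust plans for mobile medical units guarantee that every demand scenario in a budgeted uncertainty set can be served once the whole scenario is known. An appointment system, however, must book each patient at the time of the call. We determine how much capacity this loss of hindsight costs. Every robust feasible plan can be operated online with four times its capacity, and with twice its capacity if there is neither guaranteed nor walk-in demand. Both factors are optimal. For polynomial-time policies the answer is different. Under the planted clique hypothesis no constant factor is attainable, and under its $n^{\Omega(\log n)}$ version the optimal factor is logarithmic in the number of facilities. Under the first hypothesis, the online matching theorem of Feldman, Friedman and Pippenger therefore has no efficient version for general vertex expanders. On planar and minor-free road networks the gap closes: we attain the optimal factors up to any $\varepsilon>0$ in polynomial time, without increasing the admissible travel distances.

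**Keywords:** mobile medical units, robust optimization, budgeted uncertainty, online matching, planted clique, planar graphs

## 1. Introduction

Rural health care depends on sharing scarce capacity between communities. A central appointment system makes this possible, because a patient who can reach several facilities can be sent to one that has room. Planning models that exploit this freedom need less capacity than models that tie each village to one practice.

Büsing, Comis, Schmidt and Streicher [7] develop such a model for mobile medical units (MMUs). It distinguishes steerable patients, who call the appointment system, from unsteerable patients, who walk into the nearest operating facility. Demands vary in intervals, and the total demand of each type is limited by a budget. A plan is accepted if the steerable patients can be assigned in every scenario.

In that model the assignment is chosen after all demands of the week are known. In practice, a patient who calls on Monday needs an answer before Tuesday's calls have been made. Robust feasibility alone therefore does not tell us whether an appointment system can operate a plan. We ask how much extra capacity is needed, and whether the bookings can be computed efficiently.

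**Contribution.** Say that a booking policy has factor $\rho$ if no facility ever receives more than $\rho$ times its planned capacity, rounded up. Let $F$ be the set of facilities. We obtain the following worst-case factors.

| | Full model | No guaranteed demand, no walk-ins |
|---|---|---|
| Unrestricted policies (Theorems 7, 8) | exactly $4$ | exactly $2$ |
| Polynomial time (Theorem 12) | $\Theta(\log\lvert F\rvert)$ | $\Theta(\log\lvert F\rvert)$ |
| Polynomial time, minor-free road networks (Theorem 17) | $4+\varepsilon$ | $2+\varepsilon$ |

The lower bound in the second row assumes that detecting a planted clique takes time $n^{\Omega(\log n)}$. The ordinary planted clique hypothesis already excludes every constant. All other entries are unconditional.

The separation between the first two rows is our main result. A logarithmic factor is achievable without any knowledge of the uncertainty set. Knowing the set reduces the factor to a constant, but in the worst case no efficient policy can use this knowledge to beat the logarithm. The same construction rules out efficient online matching in general vertex expanders, however large the expansion constant (Corollary 13).

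**Outline.** Section 2 discusses related work and Section 3 defines the problem. Section 4 determines the optimal factors. Section 5 proves the computational lower bound, and Section 6 gives the algorithm for road networks. Section 7 treats a different budget and cancellations, and Section 8 concludes.

## 2. Literature review

The model of [7] extends the robust multicover problem of Krumke, Schmidt and Streicher [19]. Both papers describe robust feasibility by Hall-type inequalities, and both assign patients with hindsight. Restricted assignment rules have been studied in two-stage robust optimization. El Housni and Goyal [14] show that affine rules can be arbitrarily bad for network recourse under a single budget. El Housni, Goyal and Shmoys [15] analyze static rules for metric facility location. Our policies may depend on the past in any way, and we bound the load of every single facility.

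If future requests are unrestricted, booking is online load balancing with restricted assignment. Its competitive ratio is logarithmic in the number of machines, by Azar, Naor and Rom [4] and, for unequal capacities, Aspnes et al. [3]. Our lower bounds use the nested request sequences familiar from that area.

The closest work is that of Feldman, Friedman and Pippenger [16] on nonblocking networks; see also [17]. Suppose that every set $A$ of at most $2K$ left vertices of a known bipartite graph has at least $2|A|$ neighbors. They show that requests can then be matched online, even with deletions, as long as at most $K$ are active. If one assumes only Hall's condition for sets of size at most $K$, their argument gives load $3$, as recorded by Bauwens and Zimand [5]. This would give the factors $5$ and $3$ in the first row of our table. We borrow their idea of protecting tight sets. We reach the optimal constant by committing to such sets permanently, which also lets us work with approximately tight sets.

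The strategy of [16] takes exponential time. The efficient versions known to us need stronger assumptions or a logarithmic load. Aggarwal et al. [1] require the expansion to survive the removal of half the edges at every left vertex, and Draganić, Krivelevich and Nenadov [13] build embedding algorithms on that result. The fast algorithms of [5] use expansion comparable to the degree. We are not aware of an earlier result showing that some such concession is necessary. Papadimitriou et al. [23] prove hardness of approximating optimal online matching policies, but for a stochastic weighted model and a fixed constant.

Planted cliques have been used to show the hardness of dense subgraph problems by Alon et al. [2] and by Manurangsi, Rubinstein and Schramm [22]. Like them, we pass to tuples of vertices to enlarge a density gap. Our reduction must in addition produce a feasible plan whether or not a clique is present. Finally, the subproblem solved by our policies is a form of minimum $p$-union, studied for general set systems in [8] and in a geometric setting in [24]. On road networks we solve it by combining Clarkson–Shor sampling [9], separators for region intersection graphs [11, 21], and Frederickson's recursive division [18].

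## 3. Problem formulation

We use the setting of [7]. The facilities $F=L\cup P$ consist of MMU sites $L$ and practices $P$. A plan fixes the number of sessions at each site, and thereby a weekly capacity $\mu_k\in\mathbb N$ for every $k\in F$. Each demand origin $v\in V$ has a consideration set $N(v)\subseteq F$. Its steerable patients, whom we call *callers*, may be sent to any facility in $N(v)$. Its walk-ins go to the nearest operating facility $k^{\min}(v)\in N(v)$.

We write $x(U)=\sum_{u\in U}x_u$ and $N(U)=\bigcup_{v\in U}N(v)$. The numbers of callers and walk-ins lie in the non-empty sets

$$\mathcal U_1=\{\xi\in\mathbb N^V:\alpha\le\xi\le\beta,\ \xi(V)\le\Gamma_1\},\qquad \mathcal U_2=\{\eta\in\mathbb N^V:\sigma\le\eta\le\tau,\ \eta(V)\le\Gamma_2\},$$

where all parameters are non-negative integers. An instance is *pure* if $\alpha=0$ and $\tau=0$.

**Definition 1.** A plan is *robust feasible* if, for every scenario $(\xi,\eta)\in\mathcal U_1\times\mathcal U_2$, the callers can be assigned so that each facility $k$ receives at most $\mu_k$ patients, walk-ins included.

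By Hall's theorem, a scenario can be served if and only if, for each $X\subseteq F$, at most $\mu(X)$ patients have all their options in $X$.

**Definition 2.** An *arrival sequence* is an ordering of the patients of a scenario. A *booking policy* knows the instance and the plan. It assigns each caller irrevocably on arrival, knowing only the arrivals so far. It has *factor* $\rho$ if, on every arrival sequence, each facility $k$ receives at most $\lceil\rho\mu_k\rceil$ patients.

Scaling the capacities leaves the set of operating facilities unchanged, so it does not affect $k^{\min}$. A policy runs in *polynomial time* if its total running time, including preprocessing, is polynomial in the size of the instance with demands written in unary. This is the natural measure, since patients are processed one at a time.

In the computational study of [7], consideration sets are defined by driving distance. We allow one-way streets and individual radii.

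**Definition 3.** An instance lies on a *road network* $G$, given as part of the input, if $G$ is a strongly connected digraph with positive arc lengths, origins and facilities are located at its vertices, and $N(v)=\{k\in F:\operatorname{dist}(v,k)\le\Delta_v\}$ for some radii $\Delta_v$. The network is *$K_h$-minor-free* if its underlying undirected graph is.

Planar networks are $K_5$-minor-free.

## 4. The price of hindsight

We begin with a bipartite graph between a set $T$ of *tickets* and a set $S$ of *slots*. Distinct tickets are requested one after another, and each must be given its own adjacent slot. Our algorithm relies on the following subroutine.

**Definition 4.** Let $\gamma\ge1$. A *$\gamma$-oracle* receives $T'\subseteq T$, $S'\subseteq S$ and an integer $r\ge1$. It does one of the following:

- it returns a non-empty $A\subseteq T'$ with $|A|\le r$ and $|N(A)\cap S'|\le\gamma|A|$; or
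- it correctly reports that every non-empty $A\subseteq T'$ with $|A|\le r$ has $|N(A)\cap S'|>|A|$.

A $1$-oracle always exists. It can be implemented by enumeration, or by an integer program similar to the separation problem in [7].

**Theorem 5.** *Let $K,M\ge1$ be integers, and suppose that $|N(A)|\ge(\gamma+K/M)|A|$ for all $A\subseteq T$ with $|A|\le M$. Then any $K$ requests can be matched online, using polynomial time and at most $K+M$ calls to a $\gamma$-oracle.*

*Proof.* We maintain disjoint sets $B$ of directly booked tickets and $R$ of reserved tickets, a set $Z$ of closed slots, and a matching of $B\cup R$ into $Z$. Between requests we require:

- **(I1)** $N(R)\subseteq Z$, $\ |R|\le M$, and $|Z|\le|B|+\gamma|R|$.
- **(I2)** $|N(A)\setminus Z|>|A|$ for all non-empty $A\subseteq T\setminus(B\cup R)$ with $|A|\le M-|R|$.

Both conditions hold initially, when all three sets are empty. Condition (I1) implies

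$$(\gamma+K/M)|R|\le|N(R)|\le|B|+\gamma|R|,\qquad\text{so}\qquad |R|\le M|B|/K. \tag{1}$$

If the requested ticket $a$ lies in $R$, it receives its matched slot and nothing changes. Otherwise $a\notin B\cup R$. Since $|B|<K$, inequality (1) gives $|R|<M$, so by (I2) the ticket $a$ has a neighbor outside $Z$. We match $a$ to this slot, add $a$ to $B$, and add the slot to $Z$. Let $R_0,Z_0$ denote the current sets $R,Z$. Only one slot has been closed, so

$$|N(A)\setminus Z_0|\ge|A|\quad\text{for all }A\subseteq T\setminus(B\cup R_0)\text{ with }|A|\le M-|R_0|. \tag{2}$$

We now call the oracle repeatedly on $\big(T\setminus(B\cup R),\,S\setminus Z,\,M-|R|\big)$. Whenever it returns a set $A$, we add $A$ to $R$ and $N(A)$ to $Z$. This preserves (I1). We stop when no set is returned or $|R|=M$, and then (I2) holds again.

Only at this point do we match the newly reserved tickets. There are at most $M-|R_0|$ of them. By (2) and Hall's theorem, they can be matched into $N(R\setminus R_0)\setminus Z_0\subseteq Z\setminus Z_0$, and none of these slots was used before.

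Over the whole run, at most $M$ oracle calls return a set and at most $K$ do not. ∎

To apply the theorem, we split the load of a facility into three parts. Let

$$K=\Gamma_1-\alpha(V),\qquad \omega_k=\max_{\eta\in\mathcal U_2}\ \sum_{v:\,k^{\min}(v)=k}\eta_v .$$

A *base load* $z\in\mathbb N^F$ is the load vector of an assignment of the demand $\alpha$. A *surge capacity* is a vector $\nu\in\mathbb N^F$ with

$$\nu(N(U))\ge\min\{\beta(U)-\alpha(U),\,K\}\qquad\forall U\subseteq V. \tag{3}$$

**Lemma 6.** *(a) Given a base load $z$, a surge capacity $\nu$ and a $\gamma$-oracle, there is a policy whose load at each $k$ is at most $\omega_k+z_k+\lceil(1+\gamma)\nu_k\rceil$. Apart from the oracle calls, it runs in polynomial time.*

*(b) If a deterministic policy never exceeds the capacities $\mu$, then $\mu=\omega+z+\nu$ for some base load $z$ and surge capacity $\nu$.*

*Proof.* (a) The first $\alpha_v$ callers of each origin $v$ follow the assignment that defines $z$. At most $K$ callers remain, and we may assume $K\ge1$. Create $\beta_v-\alpha_v$ tickets for origin $v$ and $\lceil(1+\gamma)\min\{\nu_k,K\}\rceil$ slots for facility $k$. Join them when $k\in N(v)$.

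Let $A$ be a set of at most $K$ tickets, and let $U$ be the set of their origins. By (3), we have $\sum_{k\in N(U)}\min\{\nu_k,K\}\ge|A|$. Hence Theorem 5 applies with $M=K$. Each remaining caller requests a ticket of its origin that has not been requested before. Walk-ins add at most $\omega_k$.

(b) Let the demand $\alpha$ arrive first, and let $z$ be the resulting load. The walk-ins that are worst for $k$ may arrive last, so the policy never books more than $\mu_k-\omega_k$ callers at $k$ before the first walk-in. Thus $\nu=\mu-\omega-z$ is non-negative and accommodates every admissible continuation by callers. A continuation with $\min\{\beta(U)-\alpha(U),K\}$ callers from $U$ gives (3). ∎

**Theorem 7.** *Every robust feasible plan has a deterministic booking policy with factor $4$, and with factor $2$ if the instance is pure. With a $\gamma$-oracle and polynomial additional time, one obtains the factors $3+\gamma$ and $1+\gamma$.*

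*Proof.* Robust feasibility implies that $\omega\le\mu$, that $\mu$ is a surge capacity, and that there is a base load $z\le\mu$. A flow computation finds such a $z$. In a pure instance, $\omega=z=0$. Now apply Lemma 6(a). ∎

The constants cannot be improved, even if the extra capacity may be placed freely. For a node $w$ of a rooted tree, let $\Lambda(w)$ be the set of leaves of its subtree.

**Theorem 8.** *For every $\varepsilon>0$ there is a robust feasible plan $\mu$ on a tree network with the following property. If some policy, possibly randomized, never exceeds capacities $\mu'$, then $\mu'(F)\ge(4-\varepsilon)\mu(F)$. The same holds for pure instances with $2-\varepsilon$. The capacities $\mu_k$ can be chosen arbitrarily large.*

*Proof.* Take a complete $q$-ary tree of depth $3$ and an integer $c\ge1$. Every leaf is a facility of capacity $c$. Every node $w$ has an origin with consideration set $\Lambda(w)$. To realize this on a road network, give the tree edges length $1$, attach the origin of $w$ to $w$ by a path whose length is the depth of $w$, and use the radius $3$.

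The non-zero demand bounds are as follows.

- The root has $\alpha=\beta=(q^3-q^2)c$.
- Nodes of depth $1$ have $\beta=(q^2-1)c$.
- Nodes of depth $2$ have $\beta=(q-1)c$.
- Leaves have $\tau=c$.

Set $\Gamma_1=(q^3-1)c$ and $\Gamma_2=c$, so that $K=(q^2-1)c$. The consideration sets are laminar, so it suffices to check Hall's condition on subtrees. In any scenario, the demand of a subtree rooted at depth $3,2,1,0$ is at most $c,\,qc,\,q^2c,\,q^3c$, respectively. Hence the plan is robust feasible.

Choose a uniformly random path $w_0,w_1,w_2,w_3$ from the root to a leaf. For $i=0,1,2$ in turn, send $(1-1/q)\,c\,|\Lambda(w_i)|$ callers from $w_i$. Then send $c$ walk-ins from $w_3$. This is a valid arrival sequence. While the callers of $w_i$ are booked, $w_3$ is uniform in $\Lambda(w_i)$ given everything the policy has seen. Each of the three rounds therefore adds $(1-1/q)c$ to the expected load of $w_3$, and

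$$\mu'(F)/q^3=\mathbb E[\mu'_{w_3}]\ge(4-3/q)c.$$

For pure instances, use a tree of depth $1$ with $\beta=\Gamma_1=qc$ at the root and $\beta=c$ at each leaf. Send $(q-1)c$ callers from the root, then $c$ from a random leaf. That leaf has expected load $(2-1/q)c$. In both cases, take $q$ large. ∎

If the leaves are MMU sites without setup costs, the same bound applies to the cost of the plan.

## 5. Intractability of booking

The policy of Theorem 7 solves a hard search problem. We now show that no policy with a good factor can avoid hard computation. Let $\mathcal G(n,1/2)$ be the uniform random graph. An algorithm *detects planted cliques with exponent $\delta$* if, for all large $n$, it accepts $\mathcal G(n,1/2)$ with probability at most $1/3$, and accepts with probability at least $2/3$ once a clique is added on $\lceil n^\delta\rceil$ uniformly random vertices.

**Assumption 1.** The *planted clique hypothesis* (PCH) [20] states that, for some $\delta\in(0,1/2)$, no randomized polynomial-time algorithm detects planted cliques with exponent $\delta$. The *strongish planted clique hypothesis* (SPCH) [22] states the same for time $n^{o(\log n)}$.

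The reduction hides a root-to-leaf path in a binary tree. Every node has its own origins and its own auxiliary facilities. Off the path, the auxiliary facilities can serve all local demand. On the path, a planted clique forces some of the demand onto the leaves. A policy that knows the path can direct this overflow away from it. A policy that does not will load the last leaf once per level.

**Random graphs.** Fix $\delta\in(0,1/2)$. Let $n\to\infty$, and let $\pi$ be a probability with $\pi n=n^{\delta+o(1)}$. Choose integers

$$5\le d=o(\log n),\qquad t=20d,\qquad \kappa=\lceil\pi n+(\pi n)^{2/3}\rceil .$$

A *null graph* is a sample of $\mathcal G(n,1/2)$, and for it we put $C=\emptyset$. A *planted graph* is obtained from a null graph by placing each vertex in $C$ independently with probability $\pi$ and making $C$ a clique. A *$t$-clique* always means an ordered tuple of $t$ distinct, pairwise adjacent vertices. We call a graph *good* if the following hold.

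- **(G1)** Every vertex set $W$ with $|W|\le4^d\kappa$ contains at most $2^{-d}\kappa^{t-1}|W|$ many $t$-cliques that do not lie inside $C$.
- **(G2)** If the graph is planted, then $|C|\le\kappa$ and $C$ contains at least $\kappa^t/2$ many $t$-cliques.

**Lemma 9.** *Null graphs and planted graphs are good with probability $1-n^{-\omega(1)}$.*

The proof is a counting argument, which we give in Appendix A.

**The instance.** Take a complete binary tree of depth $d$, with an $n$-vertex graph $H_w$ at every node $w$ other than the root. Let $a=\lceil2^{-d}\kappa^{t-1}\rceil$. We define a pure instance in which all facilities are practices.

- Every leaf is a facility of capacity $2\kappa^t$.
- Every vertex of $H_w$ is a facility of capacity $a|\Lambda(w)|$.
- Every $t$-clique $Q$ of $H_w$ gives an origin $(w,Q)$ with upper bound $\beta=|\Lambda(w)|$. Its consideration set consists of $\Lambda(w)$ and the vertices of $Q$.
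- The budget is $\Gamma_1=2^d\kappa^t$.

The instance can be built from the graphs alone in time $n^{O(d)}$, with all numbers in unary. For large $n$ it has at most $n^2$ facilities.

**Lemma 10.** *If all graphs are good and the planted ones lie on one root-to-leaf path, then the plan is robust feasible.*

*Proof.* Let $w_1,\dots,w_d$ be the non-root nodes of the path, and fix a scenario. The origins $(w_i,Q)$ with $Q$ inside the planted clique of $H_{w_i}$ have total demand at most $\kappa^t|\Lambda(w_i)|$. For $i<d$ we send it to $\Lambda(w_i)\setminus\Lambda(w_{i+1})$, which has exactly this capacity. For $i=d$ we send it to the leaf $w_d$. These sets of leaves are disjoint.

All other origins of a node $w$ can be served by the vertices of $H_w$. To check Hall's condition, take any set of these origins and let $W$ be the union of their cliques. If $|W|\le4^d\kappa$, then by (G1) their demand is at most $a|\Lambda(w)||W|$, which is the capacity of $W$. Otherwise, the capacity of $W$ is at least $a\,4^d\kappa\ge\Gamma_1$. ∎

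**The test.** Let $\rho\ge1$ be an integer and let $d=40\rho$. Consider a possibly randomized policy with a given time bound. Assume that, for every robust feasible instance of the above form and every fixed arrival sequence, it respects the factor $\rho$ with probability at least $1/2$.

Suppose that we are given independent *challenge graphs* that are either all null or all planted. One *trial* proceeds as follows.

1. Choose a uniform index $i\in\{1,\dots,d\}$ and a uniform path $w_1,\dots,w_d$ from a child of the root to a leaf.
2. Generate planted graphs for $w_1,\dots,w_i$, and remember their cliques. Put fresh challenge graphs at $w_{i+1},\dots,w_d$. Generate null graphs for all other nodes.
3. Give the resulting instance to the policy and play rounds $1,\dots,i$. In round $j$, every origin $(w_j,Q)$ with $Q$ inside the planted clique of $H_{w_j}$ sends $|\Lambda(w_j)|$ callers.
4. If the policy has exceeded its time bound, made an illegal assignment, or violated the factor $\rho$, set $Y=0$. Otherwise, let $Y$ be the number of callers of round $i$ booked at the leaf $w_d$, divided by $\kappa^t$.

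In all cases $0\le Y\le2\rho$.

**Lemma 11.** *If the challenge graphs are planted, then $\mathbb E[Y]\le1/20$. If they are null, then $\mathbb E[Y]\ge1/8-o(1)$.*

*Proof.* In the planted case, the joint distribution of the path, the graphs and their cliques does not depend on $i$. Imagine playing all $d$ rounds, and let $Y_j$ be the value that step 4 would give after round $j$. Since the policy is online, $\mathbb E[Y]=\frac1d\sum_j\mathbb E[Y_j]$. The sum $\kappa^t\sum_jY_j$ is the load of $w_d$ after the last round completed without failure. This load is at most $2\rho\kappa^t$, so $\mathbb E[Y]\le2\rho/d=1/20$.

Now consider the null case. There are $n^{o(1)}$ graphs, so all of them are good with probability $1-o(1)$. In that event the plan is robust feasible by Lemma 10. The arrival sequence is also valid, since it has at most $\kappa^t\sum_{j\ge1}2^{d-j}\le\Gamma_1$ callers. Thus, with probability at least $1/2-o(1)$, all graphs are good and the policy does not fail.

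In this event, round $i$ has at least $\kappa^t|\Lambda(w_i)|/2$ callers by (G2). The facilities in the planted clique take at most

$$\rho\kappa a|\Lambda(w_i)|\le2\rho\,2^{-d}\kappa^t|\Lambda(w_i)|\le\kappa^t|\Lambda(w_i)|/4$$

of them. So at least $\kappa^t|\Lambda(w_i)|/4$ are booked in $\Lambda(w_i)$.

All graphs below $w_i$ are independent null graphs. Hence $w_d$ is uniform in $\Lambda(w_i)$ given $i$, $w_i$, the graphs, their cliques and the policy's random choices. The conditional expectation of $Y$ in the above event is therefore at least $1/4$. ∎

**Theorem 12.** *The following statements hold, where (a) and (b) apply even to pure instances and to randomized policies that succeed with probability $1/2$.*

*(a) Under PCH, no polynomial-time policy has a constant factor on all robust feasible plans.*

*(b) Under SPCH, no polynomial-time policy has factor $f(|F|)$ on all robust feasible plans, where $f(x)=o(\log x)$ is any non-decreasing function computable in time polynomial in $x$.*

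*(c) There is a deterministic polynomial-time policy with factor $O(1+\log|F|)$ on all robust feasible plans.*

*Proof.* Suppose that a policy as in (a) or (b) exists, with $f$ constant in case (a). We may assume that $f$ takes positive integer values. Given a planted clique input with $n_0$ vertices, set

$$n=\lfloor n_0/\log^5n_0\rfloor,\qquad\pi=\lceil n_0^\delta\rceil/n_0,\qquad\rho=f(n^2),\qquad d=40\rho .$$

As challenge graphs we use the subgraphs induced by $\lceil\log^4n_0\rceil$ fixed disjoint blocks of $n$ vertices. If the input has no planted clique, these are independent null graphs.

Suppose that the input has a planted clique. Drawing $m$ times with or without replacement from an urn with $n_0$ balls of two colors gives distributions at total variation distance $O(m/n_0)$ [12]. The blocks contain $o(n_0)$ vertices in total. So the challenge graphs are within total variation distance $o(1)$ of independent planted graphs.

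We perform $\lceil\log^3n_0\rceil$ trials. There are enough challenge graphs because $d=o(\log n_0)$. We accept if the average of $Y$ is below $1/12$. For independent challenge graphs this average has variance $O(\rho^2/\log^3n_0)=o(1)$. By Lemma 11 and Chebyshev's inequality, the answer is correct with probability $1-o(1)$. The running time is $n_0^{O(\rho)}$, which is polynomial in case (a) and $n_0^{o(\log n_0)}$ in case (b).

For (c), treat a caller from $v$ as a job of size $1/\mu_k$ on each $k\in N(v)$ with $\mu_k>0$. The offline makespan is at most $1$. Aspnes et al. [3] give a deterministic polynomial-time algorithm for online load balancing on unrelated machines whose competitive ratio is logarithmic in the number of machines. Walk-ins add at most $1$ to the factor. ∎

**Corollary 13.** *Assume PCH and fix any integer $c\ge2$. Consider bipartite graphs in which every set $A$ of at most $cK$ left vertices has at least $c|A|$ neighbors. No polynomial-time algorithm, given such a graph and $K$, matches every sequence of at most $K$ distinct requests online.*

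*Proof.* Take a pure robust feasible instance and let $K=\Gamma_1$. Create $\beta_v$ tickets for each origin and $c^2\min\{\mu_k,K\}$ slots for each facility. For $|A|\le cK$ we have $|N(A)|\ge c^2\min\{|A|,K\}\ge c|A|$. The algorithm would thus give a polynomial-time policy with factor $c^2$, contradicting Theorem 12(a). ∎

The case $c=2$ is exactly the expansion hypothesis of [16].

## 6. Booking on road networks

By Theorem 7, it suffices to implement a $(1+\varepsilon)$-oracle. We fix $h$ and a $K_h$-minor-free road network $G$, and place every slot at the vertex of its facility. The neighbors of a ticket are then the slots in a *ball*, meaning all slots within a given distance from some vertex.

We use the following separator theorem. It was stated by Lee [21], and a complete proof was given by Davies, Rzążewski, Spalding-Jamieson and Walczak [11, Theorems 1.2 and 5.2].

**Theorem 14** ([11]). *Let $H$ be the intersection graph of connected vertex sets of a $K_h$-minor-free graph. In deterministic polynomial time one can find $O_h(\sqrt{|E(H)|})$ vertices whose removal leaves components with at most $2|V(H)|/3$ vertices each.*

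As usual, the components can then be grouped into two sides with at most $2|V(H)|/3$ vertices each. We first show that balls with few slots fit into small, almost disjoint pieces.

**Lemma 15.** *There is a constant $C_h\ge1$ with the following property. Given a set $W$ of slots, an integer $s\ge1$ and $\varepsilon\in(0,1]$, one can compute in polynomial time subsets $W_1,\dots,W_q$ of $W$ such that:*

1. *$|W_i|\le C_hs/\varepsilon^2$ for all $i$, and $\sum_i|W_i|\le(1+\varepsilon)|W|$;*
2. *if a ball contains at most $s$ slots of $W$, then some $W_i$ contains all of them.*

*Proof.* Every vertex $u$ ranks the slots by their distance from $u$, with ties broken by one fixed order. The triangle inequality gives:

> $(\ast)$ If $u'$ lies on a shortest path from $u$ to slot $j$, then every slot that precedes $j$ at $u'$ also precedes $j$ at $u$.

For $X\subseteq W$ and $j\in X$, let $D_j$ be the set of vertices at which $j$ is among the first $s$ slots of $X$. By $(\ast)$, each $D_j$ is empty or connected in the underlying undirected graph. Let $H_X$ be the intersection graph of these sets, where empty sets give isolated vertices. We claim that $|E(H_X)|=O_h(s|X|)$.

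For $Y\subseteq X$, call a pair *leading* if it consists of the first two slots of $Y$ at some vertex. Partition the vertices of $G$ into cells according to their first slot in $Y$. The cells are connected by $(\ast)$. Contracting them gives a $K_h$-minor-free graph, so only $O_h(|Y|)$ pairs of cells are adjacent.

Let $j$ be first and $j'$ second at $u$. By $(\ast)$, a shortest path from $u$ to $j'$ meets only the cells of $j$ and $j'$. So either these cells are adjacent, or $j'$ is located in the cell of $j$. In the second case $j'$ determines $j$. Hence there are $O_h(|Y|)$ leading pairs.

Now put each slot of $X$ into $Y$ independently with probability $1/(2s)$. An edge of $H_X$ witnessed at $u$ becomes a leading pair if its two ends are chosen and no other of the first $s$ slots at $u$ is. This has probability at least $1/(8s^2)$. Thus $|E(H_X)|/(8s^2)=O_h(|X|/s)$, which proves the claim.

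By Theorem 14, the graph $H_X$ has a separator of size at most $c\sqrt{s|X|}$, where $c\ge1$ depends only on $h$. Let $r=(16c/\varepsilon)^2s$. Starting from $W$, we replace every set $X$ with $|X|>r$ by two sets, each consisting of the separator and one side. The separator has at most $\varepsilon|X|/16$ slots, so each new set has at most $3|X|/4$. Together they have size at most $(1+c\sqrt{s/|X|})\,|X|$.

By induction on $|X|$, the final pieces arising from $X$ have total size at most

$$|X|\prod_{i\ge0:\ r(4/3)^i<|X|}\Big(1+\frac{\varepsilon}{16}\Big(\frac34\Big)^{i/2}\Big)\le e^{\varepsilon/2}|X|\le(1+\varepsilon)|X|.$$

Indeed, the factor with the largest index pays for the split of $X$, and it is absent from the products of both new sets. This proves the first property with $C_h=256c^2$.

Finally, suppose that a ball has at most $s$ slots in $W$ and that all of them lie in $X$. They form an initial segment of the ranking of $X$ at the center of the ball, so they form a clique of $H_X$. They therefore stay together in one of the two new sets. This proves the second property. ∎

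**Lemma 16.** *For fixed $h$ and $\varepsilon\in(0,1]$, there is a deterministic polynomial-time $(1+2\varepsilon)$-oracle.*

*Proof.* Let $(T',S',r)$ be the query. Throughout this proof, neighborhoods are taken in $S'$. Put $\lambda=\varepsilon^3/C_h$. We enumerate all $p\in\{1,\dots,r\}$ and all $J\subseteq T'$ with $|J|\le1/\lambda$, and define

$$N_J(A)=N(A)\setminus N(J),\qquad T_J=\{a\in T':|N_J(a)|\le\lambda p\}.$$

If $|T_J|\ge p$, we solve the linear program

$$\ell=\min\Big\{\sum_{j\in S'}x_j:\ \sum_{a\in T_J}y_a=p,\quad y\in[0,1]^{T_J},\quad x\ge0,\quad x_j\ge y_a\ \ \forall a\in T_J,\ j\in N_J(a)\Big\}.$$

We claim that we can find $A\subseteq T_J$ with

$$|A|=p\qquad\text{and}\qquad|N_J(A)|\le(1+\varepsilon)\ell+\varepsilon p. \tag{4}$$

For $\theta$ uniform in $(0,1]$, the level set $\{a:y_a\ge\theta\}$ has expected size $p$, and its neighborhood $N_J$ has expected size at most $\ell$. Among all distributions on these level sets with expected size $p$, minimize the expected neighborhood size. This linear program has two equality constraints, so a basic optimum uses at most two sets. If it uses one, that set satisfies (4). Otherwise it uses sets $A_1\subset A_2$ with $|A_1|<p<|A_2|$, and

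$$|N_J(A_1)|+\vartheta|W|\le\ell,\qquad\text{where}\quad W=N_J(A_2)\setminus N_J(A_1),\quad\vartheta=\frac{p-|A_1|}{|A_2\setminus A_1|}.$$

If $W=\emptyset$, any $p$-element set between $A_1$ and $A_2$ satisfies (4). Otherwise $\lambda p\ge1$, and we apply Lemma 15 to $W$ with $s=\lfloor\lambda p\rfloor$. The pieces have size at most $\varepsilon p$. Assign each $a\in A_2\setminus A_1$ to a piece that contains $N(a)\cap W$, and discard the pieces without tickets.

Sort the pieces by increasing number of slots per ticket, and take the shortest prefix with at least $p-|A_1|$ tickets. Without its last piece, the prefix has less than a $\vartheta$-fraction of the tickets. By the sorting, it then has at most $\vartheta(1+\varepsilon)|W|$ slots. The last piece adds at most $\varepsilon p$ slots. Adding $p-|A_1|$ tickets of the prefix to $A_1$ therefore gives (4).

The oracle returns any constructed set with $|N(A)|\le(1+2\varepsilon)|A|$, and makes the report of Definition 4 if there is none. To see that this is correct, suppose that some $A^*\subseteq T'$ has $|A^*|=p\in\{1,\dots,r\}$ and $|N(A^*)|\le p$. Starting from $J=\emptyset$, add a ticket $a\in A^*$ with $|N_J(a)|>\lambda p$ as long as one exists. This happens at most $1/\lambda$ times, so the final pair $(p,J)$ is enumerated.

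For this pair we have $A^*\subseteq T_J$ and $N(J)\subseteq N(A^*)$, so $\ell\le p-|N(J)|$. By (4), the constructed set satisfies

$$|N(A)|\le|N(J)|+(1+\varepsilon)\big(p-|N(J)|\big)+\varepsilon p\le(1+2\varepsilon)p.\qquad∎$$

**Theorem 17.** *Fix $h$ and $\varepsilon>0$. On $K_h$-minor-free road networks, there is a deterministic polynomial-time booking policy with factor $4+\varepsilon$ for all robust feasible plans, and with factor $2+\varepsilon$ on pure instances.*

*Proof.* Combine Theorem 7 with Lemma 16, applied with $\min\{1,\varepsilon/2\}$. ∎

By Theorem 8, these factors are optimal up to $\varepsilon$ already on trees.

## 7. Variations of the model

The uncertainty sets of [7] bound the total demand. The original sets of Bertsimas and Sim [6] instead bound the number of parameters that deviate. For online booking this difference is essential.

**Theorem 18.** *Replace the constraint $\xi(V)\le\Gamma_1$ by the requirement that at most $\Gamma_1$ origins have $\xi_v>\alpha_v$. Then there are robust feasible plans on tree networks for which every policy has factor $\Omega(\log|F|/\log\log|F|)$.*

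*Proof.* Take a complete $d$-ary tree with $d$ levels, whose $d^{d-1}$ leaves have capacity $2$. Each node $w$ has an origin with consideration set $\Lambda(w)$, $\alpha=0$ and $\beta=|\Lambda(w)|$. There are no walk-ins, and $\Gamma_1=d$. The demand in the subtree of $w$ is at most $|\Lambda(w)|+d\cdot|\Lambda(w)|/d$, so the plan is robust feasible. Now send the full demands along a random root-to-leaf path, from top to bottom. As in Theorem 8, the last leaf has expected load $d$. ∎

Next, we return to the total-demand budget and let callers cancel. We require only that the active bookings always form a scenario in $\mathcal U_1$. The upper bound below is the known one [5, 16], and we include its proof for completeness. The lower bound shows that Theorem 7 does not extend to this setting.

**Theorem 19.** *With cancellations, every pure robust feasible plan has a deterministic policy with factor $3$. Some such plans have no deterministic policy with factor $2$.*

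*Proof.* Let $K=\Gamma_1$. Use $\beta_v$ tickets per origin and $3\mu_k$ slots per facility, so that $|N(A)|\ge3\min\{|A|,K\}$. For a set $A$ of inactive tickets, let $g(A)$ be the number of its free neighbors minus $|A|$. We maintain $g(A)\ge0$ for all $|A|\le2K$. A cancellation preserves this, because the released ticket comes with a released neighbor.

When a ticket $a$ is requested, fewer than $K$ slots are in use. Call $A$ *tight* if $|A|\le2K$ and $g(A)=0$. Then every tight set has fewer than $K$ elements, so by submodularity the union of two tight sets is tight. Let $A_0$ be the union of all tight sets that avoid $a$. Since $g(A_0\cup\{a\})\ge0$, the ticket $a$ has a free neighbor outside $N(A_0)$. Using this slot preserves the invariant.

For the lower bound, let all capacities be $1$ and let $\Gamma_1=8$. There is a set $I$ of two facilities, and there are ten groups $P_1,\dots,P_{10}$ of three facilities each. The origins are:

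- for each facility in a group, a private origin that sees only this facility, with $\beta=1$;
- for $j\le10$, an origin $u_j$ that sees $I\cup P_j$, with $\beta=2$;
- for $i\le5$, an origin $v_i$ that sees $I\cup P_{2i-1}\cup P_{2i}$, with $\beta=3$.

A set of origins that contains some $v_i$, or two of the $u_j$, sees at least eight facilities. Any other set can be served at full demand. Hence the plan is robust feasible.

We play five rounds against a policy with factor $2$. Round $i$ starts with $i-1$ active patients, all in $I$. It ends as soon as another patient is booked in $I$, and all bookings outside $I$ are then cancelled.

First, up to three patients call from $v_i$. If the round has not ended, two of them are in the same group $P_j$, and we cancel the third. Next, up to two patients call from $u_j$. If the round has still not ended, $P_j$ holds four patients, so one of its facilities holds two. We could then cancel the other two and let that facility's private patient call, forcing load $3$.

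Thus every round ends with a new booking in $I$, and at most eight patients are ever active. After five rounds the two facilities of $I$ hold five patients, a contradiction. ∎

## 8. Discussion and conclusion

A robust feasible MMU plan need not be operable by an appointment system, but under a total-demand budget it is always within a factor of four of being so. Whether this guarantee can be realized efficiently depends on the consideration sets. For arbitrary sets the efficient factor is logarithmic under SPCH. For driving-distance balls in minor-free networks it is arbitrarily close to the optimal constant.

Lemma 6 also suggests how to plan for online operation directly. One reserves the worst-case walk-in load at each facility, fixes an assignment of the guaranteed demand, and imposes the cuts (3) on the remaining capacity. Every operable plan satisfies these constraints, and doubling only the remaining capacity makes them sufficient. A larger planning budget reduces the factor further. If a pure plan is robust feasible for a budget $M\ge\Gamma_1$, then Theorem 5 gives the factor $1+\Gamma_1/M$.

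Our bounds concern the worst case, and we have not measured the loss on real instances. The algorithm of Section 6 has an exponent of order $\varepsilon^{-3}$, so an integer programming oracle is the more plausible choice in practice. The computational lower bound rests on an average-case hypothesis, and we do not know whether it follows from a worst-case assumption. The exact factor for cancellations with large capacities also remains open.

## References

1. A. Aggarwal, A. Bar-Noy, D. Coppersmith, R. Ramaswami, B. Schieber, M. Sudan. Efficient routing in optical networks. *J. ACM* 43, 1996.
2. N. Alon, S. Arora, R. Manokaran, D. Moshkovitz, O. Weinstein. Inapproximability of densest $\kappa$-subgraph from average case hardness. Manuscript, 2011.
3. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM* 44, 1997.
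4. Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. *J. Algorithms* 18, 1995.
5. B. Bauwens, M. Zimand. Hall-type theorems for fast dynamic matching and applications. arXiv:2204.01936.
6. D. Bertsimas, M. Sim. The price of robustness. *Oper. Res.* 52, 2004.
7. C. Büsing, M. Comis, E. Schmidt, M. Streicher. Robust strategic planning for mobile medical units with steerable and unsteerable demands. arXiv:2005.11062.
8. E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. *SODA*, 2017.
9. K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
10. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
11. J. Davies, P. Rzążewski, J. Spalding-Jamieson, B. Walczak. Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs. arXiv:2610.23792.
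12. P. Diaconis, D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.
13. N. Draganić, M. Krivelevich, R. Nenadov. Rolling backwards can move you forward: on embedding problems in sparse expanders. arXiv:2007.08332.
14. O. El Housni, V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. arXiv:1807.00163.
15. O. El Housni, V. Goyal, D. Shmoys. On the power of static assignment policies for robust facility location problems. arXiv:2011.04925.
16. P. Feldman, J. Friedman, N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.* 1, 1988.
17. J. Friedman, N. Pippenger. Expanding graphs contain all small trees. *Combinatorica* 7, 1987.
18. G. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* 16, 1987.
19. S. Krumke, E. Schmidt, M. Streicher. Robust multicovers with budgeted uncertainty. *European J. Oper. Res.* 274, 2019.
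20. M. Jerrum. Large cliques elude the Metropolis process. *Random Structures Algorithms* 3, 1992.
21. J. R. Lee. Separators in region intersection graphs. arXiv:1608.01612.
22. P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. arXiv:2011.05555.
23. C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. arXiv:2102.10261.
24. Y. Ran, Z. Zhang. Approximation algorithm for minimum $p$ union under a geometric setting. arXiv:2208.14264.

## Appendix A. Proof of Lemma 9

Let $H_0$ be the random graph before planting. It is independent of $C$. Put $\theta=3/4$ and $g=\lceil60\ln n\rceil$. Since $t=o(\log n)$, we have $\theta^t\kappa=n^{\delta+o(1)}$. By the Chernoff–Hoeffding bounds [10], each of the following three properties fails with probability $n^{-\omega(1)}$.

**(i)** *In a planted graph, $\big||C|-\pi n\big|\le(\pi n)^{2/3}$.*

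This implies (G2). Indeed, $|C|\le\kappa$, and $C$ contains at least $(|C|-t)^t=(1-o(1))\kappa^t$ many $t$-cliques.

**(ii)** *For $1\le j\le t$, any $j$ vertices outside $C$ have at most $\theta^j\kappa$ common neighbors in $C$.*

Given $C$ with $|C|\le\kappa$, this number is binomial with mean at most $2^{-j}\kappa\le\frac23\theta^j\kappa$. It exceeds $\theta^j\kappa$ with probability $\exp(-\Omega(\theta^t\kappa))$, and there are at most $tn^t$ sets to consider.

**(iii)** *For every vertex set $X$ with $|X|\ge12g$, fewer than $g$ vertices have more than $\theta|X|$ neighbors in $X$ in the graph $H_0$.*

Suppose that $Y$ consists of $g$ such vertices, and let $X'=X\setminus Y$. Then $|X'|\ge g$, and each vertex of $Y$ has at least $\theta|X|-g\ge\frac23|X'|$ neighbors in $X'$. For fixed disjoint $Y$ and $X'$, this has probability at most $\exp(-g|X'|/18)\le n^{-3|X'|}$. For each size of $X'$ there are at most $n^{2|X'|}$ pairs $(Y,X')$. Summing over the sizes $|X'|\ge g$ gives the claim.

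It remains to derive (G1) from (ii) and (iii). We first show the following by induction on $j$.

> If $x\theta^j\ge12g$, then every set $X$ with $|X|\le x$ contains at most $(2x)^j\theta^{\binom j2}$ many $j$-cliques of $H_0$.

The case $j=0$ is trivial, so let $j\ge1$. All but at most $g$ vertices of $X$ have at most $\theta x$ neighbors in $X$. This follows from (iii) if $|X|\ge12g$, and from $12g\le\theta x$ otherwise. Choose the first vertex of the clique, and apply the induction hypothesis to its neighborhood in $X$, with size bound $\theta x$ or $x$ as appropriate. Since $g\le x\theta^{j-1}$, the number of $j$-cliques is at most

$$\big(x(2\theta x)^{j-1}+g(2x)^{j-1}\big)\,\theta^{\binom{j-1}2}\le(2x)^j\theta^{\binom j2}.$$

Now let $x=4^d\kappa$, so that $x\theta^t\ge12g$ for large $n$, and let $|W|\le x$. We count the $t$-cliques in $W$ that have exactly $j\ge1$ vertices outside $C$.

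- The positions of these $j$ vertices can be chosen in at most $t^j$ ways.
- The first of them can be chosen in at most $|W|$ ways.
- The other $j-1$ form a clique of $H_0$, so they can be chosen in at most $(2x)^{j-1}\theta^{\binom{j-1}2}$ ways.
- By (ii), the vertices inside $C$ can be chosen in at most $(\theta^j\kappa)^{t-j}$ ways.

For $j\le t$ we have $\binom{j-1}2+j(t-j)\ge j(t-3)/2$. The total over all $j$ is therefore at most

$$\frac{|W|\,\kappa^{t-1}}{2\cdot4^d}\ \sum_{j\ge1}\Big(2t\,4^d\,\theta^{(t-3)/2}\Big)^j .$$

Since $t=20d$ and $4\theta^{10}<1/4$, the expression in parentheses is at most $62\,d\,4^{-d}$, which is below $1/2$ for $d\ge5$. The sum is thus at most $1$, and (G1) follows. ∎
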